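# The Effective Sample Size of Overlapping Patches in Functional PCA of a Stationary Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional time series are often built by cutting one long record into overlapping patches, on the grounds that overlap enlarges the effective sample size. We determine by how much it does so for functional principal component analysis. The record is a fully observed, centered, stationary Gaussian process whose spectral density is positive and has a regular power-law tail, as in the Matérn family. When the record length and then the component index tend to infinity, full overlap divides the mean squared error of an eigenvalue by 3 and that of an eigenfunction by 60, relative to disjoint patches. Neither constant depends on the spectrum, and no stride does better. In the same limit, half-overlapping patches estimate eigenfunctions more accurately than an equal number of independent curves. For the excess reconstruction error of $K$ components, the gain from full overlap is of order $K$, and certain strides incur a logarithmic resonance. We also prove a finite-sample bound. If $K$ is large and the stride is at most $1/(2K)$ patch lengths, a record of $T\ge C_0\log^2K$ patch lengths gives an expected reconstruction error within a factor $1+C_0/T$ of the optimum.

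## 1 Introduction

Geomagnetic indices and many other scientific series are recorded as one continuous stream. To apply functional data analysis, the stream is cut into curves, which are then compressed by functional principal component analysis (FPCA). Yu, Zou, Pulkkinen and Chen (2026) use overlapping curves for this purpose. They retain up to 200 components per index and interpret overlap as data augmentation, with the number of patches playing the role of the sample size. For the FPCA step itself, they argue that consistency survives the added dependence.

Overlapping patches contain no new observations, so their number may overstate their value. This leads to a simple question: **how many independent curves is a set of overlapping patches worth to FPCA?** The answer turns out to depend strongly on what is being estimated, and counting patches can even understate their value.

### 1.1 Overlap and Functional PCA: Brief Literature

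The classical gains from overlap are modest. Welch (1967) used overlapping segments in spectral estimation, and overlapping batch means reduce the variance of a long-run variance estimator by a factor $3/2$ (Meketon and Schmeiser, 1984). PCA of fully overlapping windows is the basis of singular spectrum analysis, whose perturbation theory mainly concerns a signal of fixed rank in noise (Nekrutkin, 2010; Golyandina, 2010).

For independent curves, first-order FPCA theory is due to Dauxois, Pousse and Romain (1982); see also Hall and Hosseini-Nasab (2006). Hörmann and Kokoszka (2010), Kokoszka and Reimherr (2013) and Jirak (2016) treat dependent curves. Their limit laws involve a general long-run covariance, which we evaluate for overlapping patches.

The closest work on reconstruction error is Reiß and Wahl (2020). For $D$ independent curves with eigenvalues $k^{-\alpha}$, they prove an oracle inequality for $K\le cD$. Under a stronger restriction on $K$, they show that the excess error has order $K^{2-\alpha}/D$. Further bounds for independent data are given by Milbradt and Wahl (2020) and El Hanchi, Erdogdu and Maddison (2025).

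Stationarity is also known to help covariance estimation in operator norm (Cai, Ren and Zhou, 2013; Eldar et al., 2020). However, an operator-norm error of order $T^{-1/2}$ falls below the $K$-th eigenvalue only when $T$ exceeds $K^{2\alpha}$.

### 1.2 Our Contribution: Three Effective Sample Sizes

Under Assumption 1 below, and letting the record length and then the index grow, we obtain the following gains from full overlap over disjoint patches.

| Target | Efficiency gain |
|---|---|
| $k$-th eigenvalue | $3$ |
| $k$-th eigenfunction | $60$ |
| Excess reconstruction error of $K$ components | $6\alpha c_\alpha K$, with $c_\alpha$ explicit |

Theorems 1 and 2 also describe partial overlap. Theorem 3 is nonasymptotic and allows $K$ to be as large as $\exp(c\sqrt T)$, although the record holds only about $T$ disjoint patches. To our knowledge these results are new.

Section 2 defines the patches, and Section 3 states the results. Section 4 evaluates them for geomagnetic patch designs, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

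## 2 Overlapping Patch Data

We measure time in patch lengths and put $I=[-1/2,1/2]$.

**Assumption 1 (Gaussian Record with Power-Law Spectrum).** The process $X$ is real, centered, stationary and Gaussian, with covariance $r(s)=\int e^{i\omega s}f(\omega)\,d\omega/2\pi$. The density $f$ is even, positive and continuously differentiable. For some $\alpha>1$ and $\kappa>0$,
$$\omega f'(\omega)/f(\omega)=-\alpha+O(\omega^{-\kappa}),\qquad\omega\to\infty .$$

This covers every Matérn process and every positive integrable rational spectrum. The Ornstein–Uhlenbeck process has $\alpha=2$.

The patch at position $s$ is $y_s(t)=X(s+t)$, $t\in I$. For a stride $h\in(0,1]$, the overlap ratio is $\gamma=1-h$, and
$$\hat C=\frac1D\sum_{d=0}^{D-1}y_{dh}\otimes y_{dh},\qquad T=Dh .$$
Thus $h=1$ gives disjoint patches. Full overlap, denoted by $h=0$, means $\hat C=T^{-1}\int_0^Ty_s\otimes y_s\,ds$. In every case the record has length between $T$ and $T+1$.

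## 3 Efficiency of FPCA under Overlap

### 3.1 Functional PCA (FPCA)

Let $C=\mathbb E\,y_0\otimes y_0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and real orthonormal eigenfunctions $\phi_k$. Since $C$ commutes with reflection, each $\phi_k$ can be taken even or odd. Put $\theta_k=0$ in the even case and $\theta_k=\pi/2$ in the odd case. For large $k$, define $\omega_k>0$ by $f(\omega_k)=\lambda_k$.

**Proposition 1 (Population components).** *Under Assumption 1, $\omega_{k+1}-\omega_k\to\pi$, and the parities of the $\phi_k$ eventually alternate. For some $c>0$ and a suitable choice of signs,*
$$\|\phi_k-e_k\|=O(k^{-c}),\qquad e_k(t)=\sqrt2\cos(\omega_kt-\theta_k),\quad t\in I .$$

The first-order relation $\lambda_k\sim f(\pi k)$ goes back to Widom (1963). Finer expansions are known for particular fractional processes (Chigansky and Kleptsyna, 2018). We need the individual gaps and parities throughout the class in Assumption 1, so we give a direct proof.

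Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $\hat C$, with $\langle\hat\phi_k,\phi_k\rangle\ge0$. Let $P_K$ and $\hat P_K$ project onto the first $K$ population and empirical eigenfunctions. The reconstruction error of a projection $P$ on an independent patch is $R(P)=\operatorname{tr}C(\mathrm{Id}-P)$. Its minimum at rank $K$ is
$$R_K=\sum_{k>K}\lambda_k\sim\frac{K\lambda_K}{\alpha-1}.$$
We study the following limits, which exist for all large $k$ and $K$:
$$\mathrm{val}_k(h)=\lim_{T\to\infty}T\,\mathbb E(\hat\lambda_k/\lambda_k-1)^2,\qquad \mathrm{fun}_k(h)=\lim_{T\to\infty}T\,\mathbb E\|\hat\phi_k-\phi_k\|^2,$$
$$\mathrm{rec}_K(h)=\lim_{T\to\infty}T\,\{\mathbb E R(\hat P_K)/R_K-1\}.$$

### 3.2 Eigenvalues and Eigenfunctions

Write $\Sigma_h[g]=h\sum_{l\in\mathbb Z}g(lh)$ and $\Sigma_0[g]=\int g(s)\,ds$. Put $\tau(s)=(1-|s|)_+$ and $\zeta(s)=2\min\{|s|,\tau(s)\}$.

**Theorem 1.** *Under Assumption 1, as $k\to\infty$, uniformly in $h\in[0,1]$,*
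$$\mathrm{val}_k(h)=\Sigma_h\big[\tau^2(1+\cos2\omega_ks)\big]+o(1),$$
$$\frac{\alpha^2}{k^2}\,\mathrm{fun}_k(h)=\frac{\pi^2}{24}\,\Sigma_h\Big[7\tau^4-4\tau^2+\big(5\tau^4-\zeta^2+\tfrac12\zeta^4\big)\cos2\omega_ks\Big]+o(1).$$
*In particular,*
$$\frac{\mathrm{val}_k(1)}{\mathrm{val}_k(0)}\to3,\qquad\frac{\mathrm{fun}_k(1)}{\mathrm{fun}_k(0)}\to60 .$$
*For every large $k$, each of $\mathrm{val}_k$, $\mathrm{fun}_k$ and $\mathrm{rec}_k$ is minimized at $h=0$.*

The constant 60 arises as follows. With disjoint patches, $\phi_{k+m}$ contributes to the squared error of $\hat\phi_k$ in proportion to $m^{-2}$, and these weights sum to $\pi^2/3$. Full overlap removes the terms with $m$ odd, which have the opposite parity. It multiplies the others by $4/(\pi m)^2$, leaving $\pi^2/180$.

**Remark 1 (Better than independent curves).** For $D$ independent curves, $D\,\mathbb E\|\hat\phi_k-\phi_k\|^2$ tends to $\{1+o(1)\}\pi^2k^2/(3\alpha^2)$. For $D$ half-overlapping patches, Theorem 1 multiplies this value by
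$$\frac{55-3\cos\omega_k}{64}+o(1)\le\frac{29}{32}+o(1).$$
The patches are therefore more accurate than the independent curves, while using half the observation time.

### 3.3 Reconstruction Error

For $u>0$ with $u\neq2$, define
$$J(u)=\int_{\max(-1,1-u)}^1\frac{dx}{(x+u)^\alpha-|x|^\alpha},\qquad c_\alpha=\int_0^1\!\!\int_1^\infty\frac{dy\,dx}{y^\alpha-x^\alpha}=\frac12\int_0^\infty J(u)\,du .$$

**Theorem 2.** *Under Assumption 1, let $K\to\infty$ with $h=h_K\in[0,1]$.*

*(i) If $Kh\to x\in[0,\infty)$ and $x$ is not a positive integer, then*
$$\mathrm{rec}_K(h)\to(\alpha-1)\Big\{\frac1{6\alpha}+\sum_{l\ge1}J(2l/x)\Big\},$$
*where the sum is zero for $x=0$.*

*(ii) If $Kh/\log K\to\infty$, then $\mathrm{rec}_K(h)\sim(\alpha-1)c_\alpha Kh$. This agrees to first order with the value for $D=T/h$ independent curves.*

*(iii) If $h=\pi n/\omega_K$ for a fixed integer $n\ge1$, so that $Kh\to n$, then*
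$$\mathrm{rec}_K(h)\sim\frac{\alpha-1}{2\alpha}\log K .$$

Part (ii) justifies counting patches as independent, for this loss, at every fixed overlap ratio below one. Part (i) shows that the benefit saturates at strides of order $1/K$.

Part (iii) is an aliasing effect. Products of scores from the two sides of the cutoff oscillate at frequency $2\omega_K$, and these strides always sample the oscillation at the same phase. For $\alpha=2$,
$$J(u)=\frac1{2u}\log\frac{2+u}{|2-u|},\qquad c_2=\frac{\pi^2}8 .$$
Up to scaling, this $J$ is the one-dimensional Lindhard function of solid-state physics.

### 3.4 Records of Finite Length

**Theorem 3.** *Under Assumption 1, there are constants $K_0$ and $C_0$, depending only on $f$, with the following property. If $K\ge K_0$, $h\in[0,1]$ and $T\ge C_0(1+Kh)\log^2K$, then*
$$\mathbb E R(\hat P_K)\le\Big\{1+C_0\,\frac{1+Kh+\mathbf 1(Kh>1/2)\log K}{T}\Big\}R_K .$$

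**Remark 2.** For $h\le1/(2K)$, the relative excess is $O(1/T)$ uniformly in $K_0\le K\le\exp(c\sqrt T)$. Theorem 2(i) shows that this order is attained. In contrast, $T$ disjoint patches give at most $T$ components with nonzero eigenvalue. When $K>T$, those components have reconstruction error at least $R_T\asymp(K/T)^{\alpha-1}R_K$.

## 4 Application to Geomagnetic Patch Designs

Evaluating Theorem 1 gives the following limiting gains over disjoint patches. The ranges are taken over the phase $2\omega_kh$.

| Overlap $\gamma$ | Patches per patch length | Eigenvalue gain | Eigenfunction gain |
|---|---|---|---|
| $1/2$ | 2 | 1.33–2.00 | 2.21–2.46 |
| $2/3$ | 3 | 1.42–2.45 | 3.23–5.17 |
| full | – | 3 | 60 |

Yu et al. (2026) set the stride equal to the forecast horizon. Their 24-hour design has $h=1/3$ and $D=9128$, with $K=52$ for SYM-H and $K=200$ for SME. For illustration, take $\alpha=2$. The leading terms of Theorem 2 give relative excess reconstruction errors of about 0.7% and 2.7%. Full overlap would divide them by about $3\pi^2Kh/2$, or roughly 260 and 990.

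These are model calculations, not empirical findings. They suggest that the excess is already small for a 25-year record, and that a much shorter record could suffice for the basis. The stride used for FPCA can be made as small as the data allow without changing the stride used for forecasting.

## 5 Conclusion

Overlapping patches have no single effective sample size. For high-order components of a Gaussian record with a power-law spectrum, full overlap is worth a factor 3 for eigenvalues, 60 for eigenfunctions and a multiple of $K$ for excess reconstruction error.

We have assumed a known mean and continuous, noise-free observation. The exact constants are iterated limits, while Theorem 3 holds jointly in $K$ and $T$. The results concern estimation of the basis and do not by themselves imply a gain in forecast accuracy. For non-Gaussian records, fourth cumulants enter the variances and may change the constants.

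---

# Supplementary Materials

## S1 Notation and Preliminary Bounds

Functions on $I$ are extended by zero, and $\tilde g(\omega)=\int g(t)e^{-i\omega t}dt$. Frequency integrals, norms and convolutions use the measure $d\omega/2\pi$, which we omit. Put
$$\langle x\rangle=1+|x|,\qquad\operatorname{sc}(x)=\frac{\sin(x/2)}{x/2},\qquad g^{(h)}(\omega)=\sum_{l\in\mathbb Z}g(\omega+2\pi l/h),\qquad g^{(0)}=g .$$
Implied constants, small exponents $c>0$ and large exponents $N$ depend only on $f$ and may change between lines. We may assume $\kappa\le1$.

Assumption 1 gives $f\asymp\langle\omega\rangle^{-\alpha}$ and $f'(\omega)=-\alpha c_f\omega^{-\alpha-1}\{1+O(\omega^{-\kappa})\}$ for some $c_f>0$. Since $\langle\omega\rangle\le\langle\eta\rangle\langle\omega-\eta\rangle$,
$$|f(\omega)-f(\eta)|\lesssim f(\omega)\langle\omega\rangle^{-1}\langle\omega-\eta\rangle^N,\qquad f(\omega)\lesssim f(\eta)\langle\omega-\eta\rangle^N.\tag{1}$$

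Let $\|g\|_f^2=\int f|\tilde g|^2$, which equals $\langle Cg,g\rangle$ on $L^2(I)$. The functions
$$\psi_k=(f/\lambda_k)^{1/2}\tilde\phi_k$$
are orthonormal. If $g$ is supported in $I$, then $\tilde g=\tilde\chi*\tilde g$ for a fixed smooth cutoff $\chi$ equal to one near $I$. Cauchy–Schwarz and (1) give
$$f(\omega)\{|\tilde g(\omega)|^2+|\tilde g'(\omega)|^2\}\lesssim\int\langle\omega-\eta\rangle^{-2}f(\eta)|\tilde g(\eta)|^2.\tag{2}$$
The same bound holds with $f$ replaced by 1. Uniformly in $\omega$, $k$ and $h\in[0,1]$,
$$\sum_k|\psi_k|^2\lesssim1,\qquad\sum_k\lambda_k|\psi_k|^2=f,\qquad(|\psi_k|^2)^{(h)}\lesssim1.\tag{3}$$
The first bound is Bessel's inequality for the functional $g\mapsto f(\omega)^{1/2}\tilde g(\omega)$, which is bounded by (2). The second is Parseval's identity. The third follows by summing (2).

## S2 Proof of Proposition 1

Fix an eigenpair $(\lambda,\phi)$ with $\lambda=f(\Omega)$ and $\Omega$ large. Put $\psi=(f/\lambda)^{1/2}\tilde\phi$. For a test function $\chi$, write $|\chi|_N=\int\langle x\rangle^N|\tilde\chi(x)|$.

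Let $\chi_\varepsilon$ be an even smooth cutoff with values in $[0,1]$, supported in the interior of $I$. It equals one for $|t|\le1/2-\varepsilon$, and its $n$-th derivative is $O(\varepsilon^{-n})$.

**Step 1: Low frequencies.** We use a near-minimizer argument in the spirit of Savaré (1998). Fix $\omega$ with $|\omega|\le\Omega$. Let $g$ represent the functional $\ell(v)=f(\omega)^{1/2}\tilde v(\omega)$ in the $\|\cdot\|_f$-completion of $L^2(I)$. Then $g$ is a distribution supported in $I$, and $\|g\|_f\lesssim1$.

Let $p$ be a smooth probability density supported in $I$. For $\varepsilon<1/2$, define
$$\tilde g_\varepsilon(\eta)=\tilde g((1-\varepsilon)\eta)\,\tilde p(\varepsilon\eta).$$
Then $g_\varepsilon\in L^2(I)$ and $\|g_\varepsilon\|\lesssim\varepsilon^{-\alpha/2}$. Boundedness of $\eta f'/f$ gives $\|g_\varepsilon\|_f^2\le\|g\|_f^2+O(\varepsilon)$. By (2), $\ell(g_\varepsilon)=\|g\|_f^2+O(\varepsilon\langle\omega\rangle)$. Expanding the square yields $\|g-g_\varepsilon\|_f^2\lesssim\varepsilon\langle\omega\rangle$.

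Now $\lambda^{1/2}\psi(\omega)=\langle\phi,g\rangle_f$ and $\langle\phi,g_\varepsilon\rangle_f=\lambda\langle\phi,g_\varepsilon\rangle$. Therefore
$$|\psi(\omega)|\lesssim(\varepsilon\langle\omega\rangle)^{1/2}+(\varepsilon\Omega)^{-\alpha/2}.$$
The choice $\varepsilon=(\Omega\langle\omega\rangle)^{-1/2}$ gives $|\tilde\phi(\omega)|\lesssim|\psi(\omega)|\lesssim(\langle\omega\rangle/\Omega)^{1/4}$. Splitting the integrals at $|\omega|=\Omega^{1/4}$, we obtain
$$\|\langle\omega\rangle^{-\kappa}\psi\|+\|\langle\omega\rangle^{-\kappa}\tilde\phi\|\lesssim\Omega^{-c}.\tag{4}$$

**Step 2: Endpoints.** We use a virial identity. The function $u=r*\phi$ lies in $H^1(\mathbb R)$, because $\omega f$ is bounded, and it equals $\lambda\phi$ on $I$. For real $\chi\in C_c^\infty(\mathbb R)$, integration by parts and parity give
$$\lambda\Big\{\phi(\tfrac12)^2\int_I\chi'-\alpha\int_I\chi'\phi^2\Big\}=2\int\chi\phi u'-(\alpha-1)\int\chi'\phi u .$$
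By Plancherel, the right side equals $i\iint\overline{\tilde\phi(\omega)}\,\tilde\chi(\omega-\eta)\,m(\omega,\eta)\,\tilde\phi(\eta)$, where
$$m(\omega,\eta)=\eta f(\eta)-\omega f(\omega)-(\alpha-1)(\omega-\eta)f(\omega).$$
Since $-(xf)'=(\alpha-1)f+O(f\langle x\rangle^{-\kappa})$, (1) gives
$$|m(\omega,\eta)|\lesssim\{f(\omega)f(\eta)\}^{1/2}\langle\omega\rangle^{-\kappa}\langle\omega-\eta\rangle^N.$$
Young's inequality and (4) then yield
$$\Big|\phi(\tfrac12)^2\int_I\chi'-\alpha\int_I\chi'\phi^2\Big|\lesssim|\chi|_N\Omega^{-c}.$$
Taking $\chi'=1$ on $I$, and then $\chi'=(1-\chi_\varepsilon)^2$ on $I$, we get
$$\phi(\tfrac12)^2=\alpha+O(\Omega^{-c}),\qquad\|(1-\chi_\varepsilon)\phi\|^2\lesssim\varepsilon+\varepsilon^{-N}\Omega^{-c}.\tag{5}$$

**Step 3: Interior.** For $\chi$ supported in the interior of $I$, the identity $\chi u=\lambda\chi\phi$ reads
$$\{f(\omega)-\lambda\}\widetilde{\chi\phi}(\omega)=\int\tilde\chi(\omega-\eta)\{f(\omega)-f(\eta)\}\tilde\phi(\eta).\tag{6}$$
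The expansion of $f'$ gives
$$f(\Omega)-f(\eta)=f'(\Omega)(\Omega-\eta)+O(\lambda\Omega^{-1-\kappa}\langle\Omega-\eta\rangle^N).$$
Since $|\tilde\phi|\le1$, setting $\omega=\Omega$ in (6) shows that $|\int\chi'\phi e^{-i\Omega t}dt|\lesssim|\chi|_N\Omega^{-\kappa}$.

Let $M=\Omega^{c_0}$ with $c_0\in(0,1/2)$ small, let $|x|\le M$, and put $\varepsilon=M^{-2}$. Choose $\chi'=\chi_\varepsilon(e^{-ixt}-a_x)$, where $a_x=\operatorname{sc}(x)+O(\varepsilon)$ makes $\int\chi'=0$. Then $|\chi|_N$ is at most a fixed power of $M$. For $c_0$ small enough,
$$\tilde\phi(\Omega+x)=\tilde\phi(\Omega)\operatorname{sc}(x)+O(1/M),\qquad|x|\le M.\tag{7}$$

On the set $E=\{\omega:||\omega|-\Omega|>M\}$,
$$\frac{f(\omega)}{\langle\omega\rangle|f(\omega)-\lambda|}\lesssim M^{-1}+\langle\omega\rangle^{-1}.$$
Apply (6) with $\chi=\chi_\varepsilon$, for a new value of $\varepsilon$. By (1), (4) and (5),
$$\|\tilde\phi\|_{L^2(E)}\lesssim\varepsilon^{1/2}+\varepsilon^{-N}(M^{-1}+\Omega^{-c}).$$
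This is $O(\Omega^{-c})$ when $\varepsilon=\Omega^{-c_1}$ with $c_1>0$ small.

Together with (7), parity and $\|\phi\|=1$, this gives $\|\phi_k-e_k\|\lesssim\omega_k^{-c}$ for a suitable sign. Off $E$ we have $f/\lambda=1+O(M/\Omega)$. Since $\|\psi\|=1$, the mass of $\psi$ on $E$ is also $O(\Omega^{-c})$. Hence
$$\|\phi_k-e_k\|+\|\psi_k-\tilde e_k\|\lesssim\omega_k^{-c}.\tag{8}$$

**Step 4: Spacing.** For distinct large indices $i,j$ of equal parity, orthogonality and (8) give $\operatorname{sc}(\omega_i-\omega_j)=o(1)$. Thus any sequence $k\to\infty$ has a subsequence along which the points $\omega_j-\omega_k$ of each parity converge locally, without multiplicity, to a subset of a coset of $2\pi\mathbb Z$.

Each subset is the whole coset. Suppose that a point $\delta$ is missing, and let $e=\sqrt2\cos\{(\omega_k+\delta)t-\theta\}$ on $I$ have that parity. For fixed $\varepsilon$, (1) gives $\|(C-\lambda_k)\chi_\varepsilon e\|=O_\varepsilon(\lambda_k/\omega_k)$. For fixed $M$ and large $k$, indices with $|\omega_j-\omega_k|>M$ satisfy $|\lambda_j-\lambda_k|\gtrsim M\lambda_k/\omega_k$. The projection of $e$ onto these eigenfunctions therefore has norm at most $2\sqrt\varepsilon+O_\varepsilon(1/M)$, which can be made less than $1/2$. For the boundedly many other indices, $\langle e,\phi_j\rangle\to0$ by (8). This contradicts $\|e\|\to1$.

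It remains to compare the two cosets. Let $\phi_i$ be odd and $\phi_j$ even, with $\Omega=\omega_j\to\infty$ and $\omega_i-\omega_j\to\delta$. Put $b=\langle(r*\phi_i)',\phi_j\rangle$. Skew-symmetry gives $b=\lambda_i\int_I\phi_i'\phi_j=-\lambda_j\int_I\phi_i\phi_j'$, so
$$b\,(1/\lambda_i-1/\lambda_j)=2\phi_i(\tfrac12)\phi_j(\tfrac12).\tag{9}$$
The multiplier $\omega f(\omega)/(\Omega\lambda_j)$ is $O(1+f/\lambda_j)$. It equals $\operatorname{sign}\omega+o(1)$ for $||\omega|-\Omega|\le\sqrt\Omega$. Hence (8) gives $b/(\Omega\lambda_j)\to\operatorname{sc}(\delta)$.

Also $\Omega(\lambda_j/\lambda_i-1)\to\alpha\delta$. By (5) and (9), $|2\alpha\sin(\delta/2)|=2\alpha$, so $\delta\in\pi+2\pi\mathbb Z$. Every local limit is therefore $\pi\mathbb Z$, with alternating parities. ∎

We redefine finitely many $\omega_k$ so that the sequence is positive and strictly increasing. Then (8) holds for all $k$, with $\omega_k\sim\pi k$. Moreover,
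$$1-\lambda_k/\lambda_j\gtrsim(k-j)/k\qquad(j<k,\ k\text{ large}).\tag{10}$$

## S3 Proof of Theorem 1

**Long-run variances.** Let $z_k(s)=\langle y_s,\phi_k\rangle/\sqrt{\lambda_k}$, and let $\mathsf m$ be the uniform probability measure on the patch positions. Put
$$\Delta_{jk}=\int z_jz_k\,d\mathsf m-\delta_{jk},\qquad W=\hat C-C,$$
so that $W_{jk}=\sqrt{\lambda_j\lambda_k}\,\Delta_{jk}$. The score covariances are
$$\rho_{jk}(s)=\mathbb E z_j(s)z_k(0)=\int e^{i\omega s}\bar\psi_j\psi_k .$$

By Gaussianity, $z_jz_k$ has covariance function $\rho_{jj}\rho_{kk}+\rho_{jk}\rho_{kj}$. Its spectral density is $S_{jk}=A_{jk}+A'_{jk}\ge0$, where $A_{jk}=|\psi_j|^2*|\psi_k|^2$ and $A'_{jk}$ is the transform of $\rho_{jk}\rho_{kj}$. Cauchy–Schwarz, in frequency and in time, gives
$$|A'_{jk}(\nu)|\le\min\{A_{jk}(\nu),A_{jk}(0)\}.\tag{11}$$
By (3), $S^{(h)}_{jk}$ is uniformly bounded. It is continuous because $S_{jk}$ is continuous and is $O(f)$ for fixed $j,k$. Furthermore,
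$$T\,\mathbb E\Delta_{jk}^2=\int_{|\nu|\le\pi/h}\Phi_T\,S^{(h)}_{jk},\qquad\Phi_T(\nu)=T\Big|\int e^{i\nu s}d\mathsf m\Big|^2.\tag{12}$$
On this range, the Fejér kernel $\Phi_T$ has mass one and is $O\{1/(T\nu^2)\}$. Therefore
$$T\,\mathbb E\Delta_{jk}^2\to V_{jk}(h):=S_{jk}^{(h)}(0)=\Sigma_h[\rho_{jj}\rho_{kk}+\rho_{jk}\rho_{kj}].$$
Since $S_{jk}\ge0$, we have $V_{jk}(0)\le V_{jk}(h)\lesssim1$.

**Linearization.** The operator $W$ belongs to the second Gaussian chaos, and $\mathbb E\|W\|_{\rm HS}^2\lesssim1/T$. By hypercontractivity, its $p$-th moment is $O(T^{-p/2})$ for every fixed $p$.

For a fixed large index, the eigenvalue is simple. The usual first-order expansions of $\hat\lambda_k$, $\hat\phi_k$ and $\hat P_K$ then have remainders $O(\|W\|_{\rm HS}^2)$. With $\mu=(\lambda_K+\lambda_{K+1})/2$ and $G=|C-\mu|$, direct expansion gives
$$\mathcal E:=R(\hat P_K)-R_K=\operatorname{tr}G(\hat P_K-P_K)^2,\tag{13}$$
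as in Reiß and Wahl (2020, Lemma 2.6 of the arXiv version). It follows that
$$\mathrm{val}_k=V_{kk},\qquad\mathrm{fun}_k=\sum_{j\ne k}\frac{\lambda_j\lambda_kV_{jk}}{(\lambda_j-\lambda_k)^2},\qquad R_K\,\mathrm{rec}_K=\sum_{j\le K<k}w_{jk}V_{jk},\tag{14}$$
where $w_{jk}=\lambda_j\lambda_k/(\lambda_j-\lambda_k)$. This proves that $h=0$ is optimal. For independent curves, the same formulas hold with $D$ in place of $T$ and $V_{jk}=1+\delta_{jk}$.

**Large indices.** Fix $m\in\mathbb Z$ and let $j=k+m$. The periodizations of $\bar\psi_j\psi_k$ and $\overline{\tilde e_j}\tilde e_k$ are uniformly bounded by (2). By (8), their difference tends to zero in $L^1$ over one period, and hence in $L^2$.

By Parseval, we may therefore replace $\rho_{jk}$ by $\int e_j(t)e_k(t+s)\,dt$. The error tends to zero in the norm $\Sigma_h[|\cdot|^2]^{1/2}$, uniformly in $h$. This integral vanishes for $|s|\ge1$, and otherwise equals
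$$d_m(s)\cos\{\tfrac12(\omega_j+\omega_k)s+\theta_j-\theta_k\}+o(1),\qquad d_m=\tau\operatorname{sc}(\pi m\tau).$$
Since parities alternate, up to errors that vanish in $\Sigma_h[|\cdot|]$,
$$\begin{aligned}\rho_{jj}\rho_{kk}&=\tfrac12\tau^2\{\cos\pi ms+\cos(2\omega_k+\pi m)s\},\\ \rho_{jk}\rho_{kj}&=\tfrac12d_m^2\{(-1)^m+\cos(2\omega_k+\pi m)s\}.\end{aligned}\tag{15}$$
The case $m=0$ gives the formula for $\mathrm{val}_k$. For $m\ne0$, we have $d_m^2=2(1-\cos\pi m\tau)/(\pi m)^2$, and integration gives
$$V_{k+m,k}(0)\to v_m:=\frac{2\{1+(-1)^m\}}{\pi^2m^2}.\tag{16}$$

In the sum for $\mathrm{fun}_k$, the weight at $j=k+m$ is asymptotic to $k^2/(\alpha m)^2$. By (10), the terms with $|j-k|>M$ total $O(k^2/M+k)$. We may thus sum (15) against $m^{-2}$. Pairing $m$ with $-m$ gives
$$\sum_{m\ge1}\frac{\tau^2\cos\pi ms+(-1)^md_m^2}{m^2}+\cos2\omega_ks\sum_{m\ge1}\frac{(\tau^2+d_m^2)\cos\pi ms}{m^2}.$$

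For $|s|\le1$, $\cos\pi ms=(-1)^m\cos\pi m\tau$. The even, 2-periodic functions $p_n(x)=\sum_{m\ge1}(-1)^mm^{-n}\cos\pi mx$ satisfy, for $|x|\le1$,
$$p_2(x)=\pi^2\Big(\frac{x^2}4-\frac1{12}\Big),\qquad p_4(x)-p_4(0)=\pi^4\Big(\frac{x^2}{24}-\frac{x^4}{48}\Big).$$
The two sums are therefore
$$\tau^2p_2(\tau)+\frac2{\pi^2}\{p_4(0)-p_4(\tau)\}=\frac{\pi^2}{24}(7\tau^4-4\tau^2),$$
$$\tau^2p_2(\tau)+\frac1{\pi^2}\{2p_4(\tau)-p_4(0)-p_4(2\tau)\}=\frac{\pi^2}{24}\big(5\tau^4-\zeta^2+\tfrac12\zeta^4\big).$$

At $h=1$, only $s=0$ contributes, and the two formulas of the theorem give $2$ and $\pi^2/3$. At $h=0$, the oscillating terms vanish in the limit, leaving $2/3$ and $\pi^2/180$. ∎

## S4 Proof of Theorem 2

In this section, double sums run over $j\le K<k$. Put $L=K\lambda_K$ and $F(\nu)=\sum w_{jk}S_{jk}(\nu)$. The function $F$ is even, and (14) reads
$$R_K\,\mathrm{rec}_K(h)=F^{(h)}(0).\tag{17}$$

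**Lemma 1.** *Put $\alpha'=(1+\alpha)/2$ and $u=\nu/\omega_K$. For large $K$ and all $\nu\ge0$,*
$$F(\nu)\lesssim L\Big\{(1+u)^{-\alpha'}+\log_+\frac1{|u-2|+1/K}\Big\}.\tag{18}$$
*Moreover, $F(0)\sim L/(6\alpha)$ and $F(2\omega_K)\sim L\log K/(4\alpha)$. If $u\to u_0\in(0,\infty)\setminus\{2\}$, then $F(\nu)/L\to J(u_0)/2$.*

*Proof.* **Reduction to sinusoids.** By (10),
$$w_{jk}\lesssim\frac{k\lambda_k}{k-j}\lesssim\frac L{k-j},\qquad\sum w_{jk}\lesssim KL .\tag{19}$$
Let $\pi_k=\{\operatorname{sc}^2(\cdot-\omega_k)+\operatorname{sc}^2(\cdot+\omega_k)\}/2$. Then $\sum_k\pi_k\lesssim1$, and (8) gives $\||\psi_k|^2-\pi_k\|_1\lesssim k^{-c}$. Define
$$A^0_{jk}(\nu)=(\pi_j*\pi_k)(\nu)=\frac14\sum_{\pm,\pm}q(\nu\pm\omega_j\pm\omega_k),\qquad q=\widetilde{\tau^2}.$$
Here $0\le q(x)\lesssim\langle x\rangle^{-2}$, and Poisson summation gives $\sum_nq(x+\pi n)=2$.

Replace the two factors of $A_{jk}$ one at a time, and use (3). Uniformly in $\nu$,
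$$\sum w_{jk}|A_{jk}-A_{jk}^0|\lesssim\sum_{j\le K}\frac{Lj^{-c}}{K+1-j}+\sum_{k>K}\frac{k^{1-c}\lambda_k}{k-K}\lesssim LK^{-c/2},\tag{20}$$
where we take $c<1$.

**Upper bound.** Put $a_j=\omega_K-\omega_j$ and $b_k=\omega_k-\omega_K$. Both sequences are uniformly separated, and $1+a_j+b_k\asymp k-j$. At most $m$ pairs have $k-j=m$. Hence the terms of $\sum w_{jk}A^0_{jk}$ containing $+\omega_k$ total $O(L/\langle\nu\rangle)$.

By comparison with integrals, the other two groups of terms are bounded by multiples of
$$L\iint_{a,b\ge0}\frac{da\,db}{(1+a+b)\langle\nu-a-b\rangle^2}\lesssim L$$
and
$$L\int_0^{\omega_K}\!\!\int_0^\infty\frac{db\,da}{(1+a+b)\langle\nu-2\omega_K+a-b\rangle^2}\lesssim L\Big\{1+\log_+\frac K{\langle\nu-2\omega_K\rangle}\Big\}.$$
For the second bound, integrate first in $a$ with $b-a$ fixed. By (11) and (20), this proves (18) for $u\le4$.

Let $u>4$. Pairs with $\omega_k\ge\nu/2$ have $w_{jk}\lesssim\lambda_Ku^{-\alpha}$, and the other pairs have $A^0_{jk}\lesssim K^{-2}$. Thus $F(\nu)\lesssim L(u^{-\alpha}+K^{-c})$.

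For a second bound, observe that one of the two arguments in the convolution $A_{jk}(\nu)$ has modulus at least $\nu/2$. Sum over the corresponding index using $\sum\lambda_k|\psi_k|^2=f$. This gives
$$F(\nu)\lesssim f(\nu)\Big\{\sum_{j\le K}\sup_{k>K}\frac{w_{jk}}{\lambda_k}+\sum_{k>K}\max_{j\le K}\frac{w_{jk}}{\lambda_K}\Big\}\lesssim Lu^{-\alpha}\log K .$$
Use this bound when $u^{\alpha-\alpha'}\ge\log K$, and the previous one otherwise. This proves (18).

**Limit at zero.** By (19) and (20), pairs with $k-j>M$ contribute $O(L/M)+o(L)$ to $\sum w_{jk}A_{jk}(0)$. For fixed $m$, the $m$ pairs with $k-j=m$ have $w_{jk}\sim L/(\alpha m)$. By (11) and (16),
$$F(0)/L\to\alpha^{-1}\sum_{m\ge1}v_m=\frac1{6\alpha}.$$

**Limit at $u_0\ne0,2$.** For fixed $k-j$, (15) and the Riemann–Lebesgue lemma give $A'_{jk}(\nu)\to0$. By (11) and the tail bound just used, $\sum w_{jk}A'_{jk}(\nu)=o(L)$. It remains to evaluate
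$$\frac14\sum_\pm\sum w_{jk}\,q(\nu\pm\omega_j-\omega_k).$$
By (19), pairs with $|\nu\pm\omega_j-\omega_k|>K^{2/3}$ contribute $o(L)$. For the others, put $x=\pm\omega_j/\omega_K$. Then
$$\lambda_K/w_{jk}=(x+u_0)^\alpha-|x|^\alpha+o(1).$$
This is bounded away from zero, because $x+u_0\ge1-o(1)$ and $x+u_0-|x|\ge\min(u_0,|u_0-2|)-o(1)$.

The sum of $q$ over $k$ is bounded. By Proposition 1, it tends to 2 where $x+u_0>1$ and to 0 where $x+u_0<1$. The points $x$ have asymptotic spacing $1/K$ in $[-1,1]$. The expression, divided by $L$, therefore tends to $J(u_0)/2$.

**Limit at $u=2$.** The bounds above give
$$F(2\omega_K)=\tfrac14\sum w_{jk}q(a_j-b_k)+O(L).$$
Restricting to $M\le K-j\le K/M$ costs $O(L\log M)$. For each such $j$, terms with $|a_j-b_k|>\sqrt M$ contribute $O\{LM^{-1/2}/(K-j)\}$.

For the remaining terms, $w_{jk}$ equals $L/\{2\alpha(K-j)\}$ and the values of $q$ sum to 2, up to relative errors that vanish uniformly as $K$ and then $M$ grow. Summing over $j$ gives $\{1+o(1)\}L\log K/(4\alpha)$. ∎

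We now apply (17), with $L/R_K\to\alpha-1$. The sampled values of $u$ are $2\pi l/(h\omega_K)\sim2l/(Kh)$. Part (i) follows by dominated convergence from Lemma 1. In part (iii), the terms $l=\pm n$ give $2F(2\omega_K)$, and the others total $O(L)$.

In part (ii), the sum is a Riemann sum with mesh $\delta\sim2/(Kh)$. By (18), points within $\varepsilon$ of $0$ or $\pm2$ contribute $O\{\varepsilon\log(1/\varepsilon)+\delta\log K\}$ to $\delta F^{(h)}(0)/L$. The tails are uniformly small. Hence
$$\delta F^{(h)}(0)/L\to\int_0^\infty J=2c_\alpha .$$
Finally, (19) and dominated convergence give $\sum w_{jk}\sim c_\alpha KL$, which is the value for independent curves. ∎

## S5 Proof of Theorem 3

Write $\|\cdot\|_p$ for the Schatten norm. We use two published inequalities.

- **Noncommutative Khintchine** (Lust-Piquard, 1986; Buchholz, 2001). For a real matrix $Y$ with centered jointly Gaussian entries and even $p$,
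$$\mathbb E\|Y\|_p^p\le p^{p/2}\{\operatorname{tr}(\mathbb EYY^*)^{p/2}+\operatorname{tr}(\mathbb EY^*Y)^{p/2}\}.$$
- **Lieb–Thirring** (1976). For bounded positive operators $A$ and $H$, with $A$ of finite rank, and an integer $n\ge1$,
$$\operatorname{tr}(AHA)^n\le\operatorname{tr}A^nH^nA^n.$$

**Lemma 2.** *Let $B=\operatorname{diag}(\beta_j)\ge0$ be Hilbert–Schmidt. Put*
$$\sigma^2=\frac1T\sup_\omega\Big(\sum_j\beta_j^2|\psi_j|^2\Big)^{(h)}(\omega),\qquad m_p=\mathbb E\|B\Delta B\|_p^p .$$
*Then $m_2\le2\sigma^2\operatorname{tr}B^2$, and for even $p\ge4$,*
$$m_p\le(4p\sigma)^p(\operatorname{tr}B^p+m_{p/2}).$$

*Proof.* By monotone convergence, we may assume that $B$ has finite rank. Define $Zg=\int Bz(s)g(s)\,d\mathsf m$ on $L^2(\mathsf m)$, so that $B\Delta B=ZZ^*-B^2$. Periodization and Parseval give
$$\mathbb E\|Zg\|^2=\int\sum_j\beta_j^2|\psi_j(\omega)|^2\Big|\int e^{i\omega s}g\,d\mathsf m\Big|^2\le\sigma^2\|g\|^2.\tag{21}$$

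Let $Z'$ be an independent copy of $Z$, and put $Y=ZZ'^*$. Rotating the Gaussian pair by $45^\circ$ shows that $ZZ^*-Z'Z'^*$ has the law of $Y+Y^*$. Hence $m_2\le2\mathbb E\|Y\|_2^2\le2\sigma^2\operatorname{tr}B^2$. Jensen's inequality also gives $m_p\le2^p\mathbb E\|Y\|_p^p$.

Given $Z'$, the matrix $Y$ is Gaussian. By (21), $\mathbb E(Y^*Y\mid Z')\le\sigma^2Z'Z'^*$. The trace of its $(p/2)$-th power therefore has mean at most $(2\sigma^2)^{p/2}(\operatorname{tr}B^p+m_{p/2})$.

Next, $\mathbb E(YY^*\mid Z')=BU^*HUB$. Here $U$ is the isometry with columns $\psi_j$, and $H$ is multiplication by $H(\omega)=\|Z'e^{i\omega\cdot}\|^2$. Lieb–Thirring, with $A=UBU^*$, gives
$$\operatorname{tr}(BU^*HUB)^{p/2}\le\sum_j\beta_j^p\int|\psi_j|^2H^{p/2}.$$
The variable $H(\omega)$ is the squared norm of a centered Gaussian vector, and its mean is at most $\sigma^2$ by (21). Thus $\mathbb EH(\omega)^{p/2}\le(p\sigma^2)^{p/2}$. Inserting both bounds into the Khintchine inequality proves the lemma. ∎

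**Decomposition.** Write $P=P_K$, $Q=\mathrm{Id}-P$ and $\hat P=\hat P_K$. Put
$$\Pi=(\hat P-P)^2=P(\mathrm{Id}-\hat P)P+Q\hat PQ,\qquad W^\circ=QWQ-PWP .$$
Then $0\le\Pi\le\mathrm{Id}$, and (13) gives
$$\mathcal E=\operatorname{tr}G\Pi\ge\sum_{j\le K<k}(\lambda_j-\lambda_k)\hat P_{jk}^2.$$
Let $\mathcal S=\sum_{j\le K<k}w_{jk}\Delta_{jk}^2$. Since $\operatorname{tr}\hat C\hat P\ge\operatorname{tr}\hat CP$,
$$\mathcal E\le\operatorname{tr}W(\hat P-P)\le2\sqrt{\mathcal S\mathcal E}+\operatorname{tr}W^\circ\Pi\le4\mathcal S+\tfrac34\mathcal E+\tfrac12\operatorname{tr}(2W^\circ-G)\Pi .$$
Consequently,
$$\mathcal E\le16\,\mathcal S+2\int_0^\infty n(t)\,dt,\tag{22}$$
where $n(t)$ counts the eigenvalues of $2W^\circ-G$ above $t$.

**First term.** By (12), $T\,\mathbb E\mathcal S$ is a Fejér mean of $F^{(h)}$. By (18), $\sup F^{(h)}\lesssim L(1+Kh+\log K)$.

If $Kh\le1/2$ and $|\nu|\le K$, none of the points $\nu+2\pi l/h$ meets the logarithmic term of (18). Then $F^{(h)}(\nu)\lesssim L$. The Fejér kernel has mass $O\{1/(TK)\}$ elsewhere. Therefore
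$$\mathbb E\mathcal S\lesssim L\{1+Kh+\mathbf 1(Kh>1/2)\log K\}/T.\tag{23}$$

**Second term, $t\le\lambda_K$.** Put $v=(1+Kh)/T$ and $B_t=\{C(G+t)^{-1}\}^{1/2}$. We count eigenvalues by the Birman–Schwinger method, as in Lieb and Thirring (1976). By the min–max principle, $n(t)$ is the number of eigenvalues of $2(G+t)^{-1/2}W^\circ(G+t)^{-1/2}$ above one. Deleting off-diagonal blocks and changing the sign of a diagonal block do not increase a Schatten norm. Hence
$$n(t)\le2^p\|B_t\Delta B_t\|_p^p.\tag{24}$$

By Proposition 1, the diagonal entries of $G$ are of order $\lambda_K|j-K-\frac12|/K$ for $K/2\le j\le2K$. They are of order $\max(\lambda_j,\lambda_K)$ for all other $j$. For $t\le\lambda_K$, the entries of $B_t^2$ are at most $\min(\lambda_j,\lambda_K)/t$.

By (3), the sum defining $\sigma^2$ is, before periodization, $O\{\min(\lambda_K,f)/t\}$. These facts give
$$\sigma^2\lesssim v\lambda_K/t,\qquad\operatorname{tr}B_t^2+\operatorname{tr}B_t^4\lesssim L/t.\tag{25}$$
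Let $t_0=\lambda_K\sqrt v$. For $t_0\le t\le\lambda_K$, Lemma 2 yields $m_2\lesssim L/t$, and then $m_4\lesssim Kv^2(\lambda_K/t)^3$. By (24),
$$\int_{t_0}^{\lambda_K}\mathbb En(t)\,dt\lesssim Lv .$$

For $t<t_0$, restrict to the spectral subspace on which $G\ge t_0$. It has codimension $O(K\sqrt v)$, and on it $G\ge(G+t_0)/2$. Thus
$$n(t)\le O(K\sqrt v)+4^4\|B_{t_0}\Delta B_{t_0}\|_4^4 .$$
The mean of the right side is $O(K\sqrt v)$, so this range also contributes $O(Lv)$.

**Second term, $t>\lambda_K$.** Let $B=B_{\lambda_K}$. Then $\|B\|\le1$, $\operatorname{tr}B^2\lesssim K$ and $\sigma^2\lesssim v$. Choose a power of two $p$ with $2\alpha\log K\le p\le4\alpha\log K$. If $C_0$ is large, the condition on $T$ gives $8p\sigma\le1/e$.

Induction in Lemma 2 gives $m_{p'}\le\operatorname{tr}B^2$ for $p'=2,4,\dots,p/2$. One more application gives
$$2^pm_p\lesssim K(8p\sigma)^p\lesssim Kv\,p^2e^{-p}\lesssim Lv .$$
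For $t>\lambda_K$, we have $B_t^2\le\min(1,2\lambda_1/t)B^2$. By (24),
$$\int_{\lambda_K}^\infty\mathbb En(t)\,dt\le2^pm_p\int_0^\infty\min(1,2\lambda_1/t)^p\,dt\lesssim Lv .$$

Combining these bounds with (22), (23) and $L\asymp R_K$ proves the theorem. ∎

## References

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* 156.

Chigansky, P. and Kleptsyna, M. (2018). Exact asymptotics in eigenproblems for fractional Brownian covariance operators. *Stochastic Process. Appl.* 128.

Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. *J. Multivariate Anal.* 12.

El Hanchi, A., Erdogdu, M. A. and Maddison, C. J. (2025). A geometric analysis of PCA. arXiv:2510.20978.

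Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. *Proc. SODA*.

Golyandina, N. (2010). On the choice of parameters in singular spectrum analysis and related subspace-based methods. arXiv:1005.4374.

Hall, P. and Hosseini-Nasab, M. (2006). On properties of functional principal components analysis. *J. R. Stat. Soc. B* 68.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* 38.

Jirak, M. (2016). Optimal eigen expansions and uniform bounds. *Probab. Theory Related Fields* 166.

Kokoszka, P. and Reimherr, M. (2013). Asymptotic normality of the principal components of functional time series. *Stochastic Process. Appl.* 123.

Lieb, E. H. and Thirring, W. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*. Princeton University Press.

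Lust-Piquard, F. (1986). Inégalités de Khintchine dans $C_p$ ($1<p<\infty$). *C. R. Acad. Sci. Paris* 303.

Meketon, M. S. and Schmeiser, B. (1984). Overlapping batch means: something for nothing? *Proc. Winter Simulation Conference*.

Milbradt, C. and Wahl, M. (2020). High-probability bounds for the reconstruction error of PCA. *Statist. Probab. Lett.* 161.

Nekrutkin, V. (2010). Perturbation expansions of signal subspaces for long signals. arXiv:1001.1051.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48. arXiv:1609.03779.

Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152.

Welch, P. D. (1967). The use of fast Fourier transform for the estimation of power spectra. *IEEE Trans. Audio Electroacoust.* 15.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109.

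Yu, Y., Zou, S., Pulkkinen, T. and Chen, Y. (2026). Stable multivariate functional time series prediction for major geomagnetic indices. arXiv:2606.14417.
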